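\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\pf}{\noindent\underline{proof.}\ }
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}
\title{On the Smallest Worst-Case Loss to Least Squares of Minimum $l_1$ Norm Estimators with a Designed Noise Dictionary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $p$ parameters of a linear model with Gaussian noise of unknown variance are estimated by appending a noise dictionary to the design matrix and taking the solution of minimum $l_1$ norm. The dictionary is required to reduce the mean square error at high noise to a fraction $\gamma$ of the least squares one, and the smallest possible relative loss to least squares, in the worst case over parameters and noise level, is sought. For orthonormal designs with $n\gg p$, or merely $n-p\gg\log p$, it is proved to be asymptotic to $\frac{\pi}{2}\log^2(1/\gamma)/p^2$, whereas every convex penalty added to the squared residual loses at least $(1-\sqrt\gamma)^2$. For generic designs an upper bound of the same form holds, up to a logarithm, with the effective dimension in place of $p$. The main tool is that soft thresholding at any stopping time can be reproduced, with arbitrary accuracy, by one linear program with a fixed dictionary. An example with fewer than $5n$ columns attains the optimal order $p^{-2}$.
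\end{abstract}

\section*{Introduction}

An estimator which improves on least squares for some values of the parameters usually pays for it at other values, and it is important to know how much. Let us consider the model
\begin{equation}
d=V\xi+\epsilon,\qquad V\in\R^{n\times p},\quad \mbox{rank}(V)=p,\quad \epsilon\sim N(0,\sigma^2I_n),
\end{equation}
where $\xi$ and $\sigma$ are unknown and $\nu=n-p\ge1$. With $\Sigma=(V'V)^{-1}$, the least squares estimator $y=\Sigma V'd$ has mean square error $MSE_{LS}=\sigma^2\tr\Sigma$.

The James--Stein estimator \cite{js} and its versions for generic designs (e.g.\ \cite{eldar}) improve on $y$ at no cost. There are also sparse estimators with this property \cite{zh,mar}. Convex regularization behaves differently: a penalty strong enough to remove the noise leaves a bias on large signals, as quantified by Bellec \cite{bellec}. The usual remedies are to give up convexity or to tune the penalty on the data \cite{dj,jz}.

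Barone and Lari \cite{bl} proposed to model the noise instead. Given a matrix $V_e$ with $n$ rows, their estimator is defined by
\begin{equation}\label{bp}
(\xi_D,\hat\eta)=\mbox{argmin}\{\|x\|_1+\|\eta\|_1:\ Vx+V_e\eta=d\}.
\end{equation}
They give conditions under which it beats least squares for $\sigma^2$ above a threshold, and they discuss how to choose $V_e$. In their formulas the squared bias is unbounded in $\xi$. (Their general formula is derived after orthogonal changes of variables, which do not preserve the $l_1$ norm, so it describes $l_1$ minimization in the new variables. It is not used below.) Problem (\ref{bp}) with a random $V_e$ was later used for support recovery \cite{ds,mnpt}.

We ask whether the bias of convex estimators is unavoidable in (\ref{bp}), when $V_e$ can be chosen freely as a function of $V$ alone. We call $V_e$ \emph{regular} if it has rank $n$ and $\xi_D$ is unique for every $d$. Some such condition is needed. If $V$ consists of the first $p$ columns of $I_n$ and $V_e=I_n$, as in \cite[Prop.~2]{bl}, every $x$ with $x_j$ between $0$ and $d_j$ is a solution, and the estimator is decided by the rule for breaking ties. For regular $V_e$ put
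$$R=\frac{E\|\xi_D-\xi\|_2^2}{MSE_{LS}},\qquad \Gamma(V_e)=\lim_{\sigma\to\infty}R,\qquad \Pi(V_e)=\sup_{\xi,\sigma}R-1 .$$
The limit does not depend on $\xi$ (Lemma \ref{l1}). In the spirit of \cite{bickel}, the price of reducing the error at high noise by a factor $\gamma$ is
\begin{equation}
\Pi^*(\gamma)=\inf\{\Pi(V_e):\ V_e\mbox{ regular},\ \Gamma(V_e)\le\gamma\}.
\end{equation}
For $V'V=I_p$ and $\nu\gg\log p$ we prove that
$$\Pi^*(\gamma)\sim\frac\pi2\,\frac{\log^2(1/\gamma)}{p^2}.$$
Hence a single linear program, which knows neither $\sigma$ nor a bound on $\xi$, can remove $99\%$ of the error at high noise and never lose more than $O(\sigma^2/p)$, out of a total of $p\sigma^2$. Any convex penalty with the same gain loses at least $0.81\,p\sigma^2$ somewhere. To our knowledge the question has not been considered before.

The construction starts from the ties just described and lets the dictionary break them. The resulting estimator applies a threshold of order $\sigma/p$ to $y$, which is almost harmless. Each coordinate set to zero lowers Stein's unbiased risk estimate \cite{stein}, and this saving pays for a higher threshold, which may produce more zeros. On pure noise the process runs to the end. On strong signals it does not start. Soft thresholding of $y$ (see \cite{pm} for generic designs) and the choice of a threshold by a risk estimate \cite{dj} or by a stopping time \cite{sts} are known ideas. What is new is that (\ref{bp}) can carry them out, and the resulting bounds.

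In section one a large family of estimators of the form (\ref{bp}) is described explicitly. In section two the price is computed for orthonormal designs and bounded for generic ones. In section three a small dictionary is constructed. Below, $C$ and $c$ are positive constants which may change from line to line, and they are absolute unless otherwise stated. The symbol $\circ$ is the componentwise product, and $|y|$ and vector inequalities are also componentwise.

\section{Explicit form of the estimators}

We start with two properties shared by all the estimators in the class.

\begin{lem}\label{l1}
Let $V_e$ be regular. Then $\xi_D(d)$ is Lipschitz and positively homogeneous. Hence $R$ is a continuous function of $\xi/\sigma$, and $\Gamma(V_e)$ is its value at $0$. If $\xi_D(d)=x$ and $\sgn(\tilde x)=\sgn(x)$, then $\xi_D(d+V(\tilde x-x))=\tilde x$.
\end{lem}
\pf Each basis of the linear program (\ref{bp}) is optimal on a closed polyhedral cone of data, where $\xi_D$ is linear. Finitely many such cones cover $\R^n$, and the first claim follows. Next put $\|r\|_e=\min\{\|\eta\|_1:V_e\eta=r\}$. A vector $x$ is optimal iff some subgradient $g$ of $\|\cdot\|_e$ at $d-Vx$ satisfies $V'g\in\partial\|x\|_1$. This condition involves only $d-Vx$ and $\sgn(x)$. $\Box$

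Choose an orthonormal basis of the orthogonal complement of the range of $V$ and split it into nonempty groups. For a vector $f$ in the group $g$ put $\bar f=\sqrt{2/\pi}\,|g|\,f$, where $|g|$ is the size of the group. Then
$$d=Vy+\sum_f w_f\bar f,\qquad\mbox{and we set}\qquad S_g=\sum_{f\in g}|w_f|=\sqrt{\frac\pi2}\,\frac1{|g|}\sum_{f\in g}|f'd| .$$
The $S_g$ are independent of $y$ and have mean $\sigma$. By Gaussian concentration,
\begin{equation}\label{S}
P(|S_g/\sigma-1|>x)\le2e^{-|g|x^2/\pi}.
\end{equation}
Give each group a finite set of \emph{actions} $\alpha$, each with a \emph{load} $a_\alpha\in[0,\infty)^p$ and a \emph{cost} $c_\alpha\in\R$. We assume that each group has an action with zero load, and that each coordinate is positive in some load. Consider the problem
\begin{equation}\label{pack}
\min_{m\ge0}\ \sum_\alpha c_\alpha m_\alpha\quad\mbox{subject to}\quad \sum_{\alpha\in g}m_\alpha=S_g\ \ \forall g,\qquad \rho:=\sum_\alpha m_\alpha a_\alpha\le|y| .
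\end{equation}

\begin{lem}\label{l2}
There is a regular $V_e$ such that, for every $d$,
$$\xi_D=y-\sgn(y)\circ\rho$$
for some optimal solution of (\ref{pack}). Its columns are positive multiples of the vectors $\bar f+V(s\circ a_\alpha)$, where $f$ and $\alpha$ belong to the same group and $s\in\{\pm1\}^p$.
\end{lem}
\pf These vectors span $\R^n$. Dividing one of them by $k>0$ is the same as giving its coefficient the weight $k$ in (\ref{bp}). After splitting all the variables into positive and negative parts, (\ref{bp}) becomes $\min\{k'z:Bz=d,\ z\ge0\}$, where $B$ does not depend on the weights.

Let $k_0$ give the weight $1+\|a_\alpha\|_1$ to $\bar f+V(s\circ a_\alpha)$, and the weight $1$ to the columns of $V$. In the coordinates $(y,w)$ each weight is the $l_1$ norm of its column. Hence $k_0'z\ge\|y\|_1+\|w\|_1$, with equality iff no cancellation occurs in any coordinate. If there is no cancellation, the total masses $m_\alpha$ given to the actions are feasible for (\ref{pack}), and $x=y-\sgn(y)\circ\rho$. Conversely, every feasible $m$ arises in this way: share $m_\alpha$ among the $f$ of its group in proportion to $|w_f|$, and use the columns $\sgn(w_f)\bar f+V(\sgn(y)\circ a_\alpha)$. Feasible $m$ exist thanks to the zero loads. Let $k_1$ assign $c_\alpha$ to the variables of the action $\alpha$ and $0$ to the others. It is enough to find weights whose optimal solution is unique and minimizes first $k_0'z$ and then $k_1'z$, for all $d$. We use a perturbation argument of a standard kind (cf.\ \cite{mm}).

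A circuit is a nonzero vector of $\ker B$ with minimal support. Up to scaling there are finitely many circuits, and every nonzero vector of $\ker B$ is a sum of circuits whose nonzero entries agree with it in sign \cite{rock}. Choose $\delta>0$ so small that $k_0+\delta k_1>0$ and that, for every circuit $q$, the sign of $(k_0+\delta k_1)'q$ is the lexicographic sign of $(k_0'q,k_1'q)$. A circuit formed by a column and its negative has nonzero cost. Any other circuit contains at most one column of each such pair, and it contains a dictionary column because $V$ has rank $p$. Therefore a small generic change of the dictionary weights gives a vector $k$ which keeps all the nonzero signs and has $k'q\ne0$ for all circuits.

Let $z$ be optimal for $k$, let $\tilde z\ne z$ be feasible, and decompose $\tilde z-z=\sum q_i$ as above. Each $z+q_i$ is feasible, so $k'q_i>0$, and $(k_0'q_i,k_1'q_i)$ is lexicographically nonnegative. Summing over $i$ proves both claims. $\Box$

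Take now a single group, write $S$ for $S_g$, and put
$$\beta_j=\sqrt{\Sigma_{jj}},\qquad u_j=\frac{|y_j|}{\beta_jS}.$$
Given levels $0<t_0<\dots<t_L$, let $Z_k=\{j:u_j<t_k\}$. A \emph{stopping time} is a function $\tau(u)\in\{0,\dots,L\}$ such that $Z_0,\dots,Z_k$ determine whether $\tau>k$. It defines the estimator
\begin{equation}\label{soft}
(\xi_T)_j=\sgn(y_j)\,(|y_j|-\beta_jSt_\tau)_+ .
\end{equation}
The Benjamini--Hochberg threshold is an example \cite{sts}. In general $\xi_T$ is discontinuous, yet the following proposition holds.

\begin{prop}\label{p1}
For every stopping time and every $\varepsilon>0$ there is a regular $V_e$ such that
$$E\|\xi_D-\xi_T\|_2^2\le\varepsilon\sigma^2\qquad\mbox{for all }\xi,\sigma .$$
Hence the ratios $R$ of $\xi_D$ and $\xi_T$ can be made uniformly as close as desired.
\end{prop}
\pf We write the rule as a greedy procedure, approximate this procedure by a convex minimization, and discretize.

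Let $\Delta_0=t_0$ and $\Delta_k=t_k-t_{k-1}$. Denote the points of the box $K=\prod_{k=0}^L[0,\Delta_k]^p$ by $v=(v^0,\dots,v^L)$, and let $K(u)=\{v\in K:\sum_kv^k\le u\}$. Fix $0<b<\min_k\Delta_k$ and a smooth $\chi:\R\to[0,1]$ which equals $1$ on $(-\infty,-b]$ and $0$ on $[0,\infty)$.

For $k\ge1$ the indicator of $\{\tau\ge k\}$ is a Boolean function of the indicators of $\{j\in Z_i\}$, $i<k$. Define this function to be zero on sequences of sets which are not nested, and take its multilinear extension. Evaluate the extension at the numbers $\chi(v_j^0+\dots+v_j^i-t_i)$ and multiply by $\Delta_k$. This gives a smooth function $H_k(v^{<k})$ of the blocks preceding $v^k$, with values in $[0,\Delta_k]$. Put $H_0=\Delta_0$ and define $\bar v\in K(u)$ recursively by
$$\bar v_j^k=\min\Big\{H_k(\bar v^{<k}),\ u_j-\sum_{i<k}\bar v_j^i\Big\}.$$
Let $\mathcal E$ be the event that some $u_j$ lies in some interval $(t_k-b,t_k)$. Outside $\mathcal E$, induction on $k$ gives
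\begin{equation}\label{greedy}
\sum_{i\le k}\bar v^i_j=\min\{u_j,t_{\min(k,\tau)}\}.
\end{equation}
Indeed, up to level $\tau$ the values of $\chi$ are the true indicators. After that level $H_k=0$, since the decision to stop depends only on $Z_0,\dots,Z_\tau$.

Now let $\mathbf 1=(1,\dots,1)'$ and
$$\Psi(v)=\sum_{k=0}^L\delta^k\,\|v^k-H_k(v^{<k})\mathbf 1\|_2^2 .$$
In this paragraph and the next, $C$ may depend on the $H_k$ and on $K$, but not on $\delta$ or $u$. On $K$, the second derivative of the $k$-th squared norm in a direction $e$ is at least $\|e^k\|_2^2-C\|e^{<k}\|_2^2$. Thus the second derivative of $\Psi$ is at least $(1-C\delta/(1-\delta))\sum_k\delta^k\|e^k\|_2^2$, and $\Psi$ is strongly convex on $K$ for small $\delta$.

Let $\hat v$ minimize $\Psi$ on $K(u)$. Fix $k$ and put $q_j=\min\{H_k(\hat v^{<k}),u_j-\sum_{i<k}\hat v_j^i\}$. Then $q$ is the projection of $H_k(\hat v^{<k})\mathbf 1$ on the box of the values of $v^k$ compatible with $\hat v^{<k}$. Replace $\hat v^k$ by $q$, and restore feasibility by lowering the $j$-th entries of the later blocks by at most $|q_j-\hat v_j^k|$. The $k$-th term of $\Psi$ decreases by at least $\delta^k\|q-\hat v^k\|_2^2$, while the later terms increase by at most $C\delta^{k+1}\|q-\hat v^k\|_2$. Hence $\|q-\hat v^k\|_2\le C\delta$. Since the $H_k$ are Lipschitz, induction gives $\|\hat v-\bar v\|_2\le C\delta$ for all $u$.

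Finally apply Lemma \ref{l2}. The actions are the points $v$ of a product grid in $K$ which contains the vertices of $K$, with load $(\beta_j\sum_kv^k_j)_j$ and cost $\Psi(v)$. After division by $S$, the feasible points of (\ref{pack}) are the probability measures on the grid with mean in $K(u)$. One of them has mean $\hat v$ and is carried by a single cell. By Jensen's inequality the mean $\tilde v$ of an optimal measure therefore satisfies $\Psi(\tilde v)\le\Psi(\hat v)+\omega$, where $\omega$ is the largest oscillation of $\Psi$ on a cell. By strong convexity, $\tilde v\to\hat v$ uniformly in $u$ as the grid is refined.

By (\ref{greedy}), for any $b$ and $\varepsilon_1>0$ we can thus choose $\delta$ and then the grid so that $\|\xi_D-\xi_T\|_2\le\varepsilon_1S$ outside $\mathcal E$. Both estimators are always within $St_L\sqrt{\tr\Sigma}$ of $y$, and $P(\mathcal E|S)\le p(L+1)bS/\sigma$ for all $\xi$. The first claim follows by taking $b$ and $\varepsilon_1$ small. The second follows from the triangle inequality, because the ratio $R$ of $\xi_T$ is bounded. $\Box$

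\section{Bounds on the mean square error}

All the ratios depend only on $\xi/\sigma$, so in the proofs we take $\sigma=1$. We denote by $\phi$ the standard normal density, in any dimension, and put $q(b)=\int_{-b}^b\phi$. We begin with the orthonormal case and with a bound valid for every regular dictionary.

\begin{prop}\label{p2}
If $V'V=I_p$ and $V_e$ is regular, then $\Pi=\Pi(V_e)\ge0$ and
$$\log\frac1{\Gamma(V_e)}\le\sqrt{\frac2\pi}\,(p+1)\sqrt\Pi+\frac{p\,\Pi}2 .$$
\end{prop}
\pf We may assume $\Pi<\infty$. Fix $w$ and regard $\xi_D$ as a function of $y$. For $s\in\{\pm1\}^p$ let $O_s$ be the open orthant containing $s$. If $\xi_D$ takes a value in $O_s$, Lemma \ref{l1} gives a vector $r_s=r_s(w)$ such that
\begin{equation}\label{orth}
\xi_D(r_s+x)=x\qquad\mbox{for all }x\in O_s .
\end{equation}
Take $\xi=\lambda s$ and $y=\xi+z$, and let $\lambda\to\infty$. If $r_s$ exists, the error is eventually $z-r_s$. Otherwise its norm is at least $\lambda$. By Fatou's lemma and the independence of $z$ and $w$, the vector $r_s$ exists almost surely and $E\|r_s\|_2^2\le p\Pi$.

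By (\ref{orth}) the sets $r_s+O_s$ are disjoint. Hence, taking $\xi=0$,
$$\Gamma(V_e)\ge\frac1p\,E\sum_s\int_{O_s}\|x\|_2^2\,\phi(x+r_s)\,dx=E\exp\Big(-x'r_s-\frac12\|r_s\|_2^2\Big).$$
In the last expression $x$ is independent of $w$, it has density $\|x\|_2^2\phi(x)/p$, and $s=\sgn(x)$. We have $E[x|s]=\sqrt{2/\pi}\,(1+1/p)\,s$ and $E[s'r_s]\le p\sqrt\Pi$. Jensen's inequality concludes the proof. $\Box$

For the upper bounds we use the following stopping time, defined for any $V$. Let $0<h\le1/1600$ and $0<t_0<\sqrt h$. For $k\ge1$ let $t_k=1.1^{k-1}\sqrt h$, and let $L$ be the last index with $t_L\le1/\sqrt h$, so that $L\le C\log(1/h)$. Denote by $\lceil u\rceil$ the first level larger than $u$, or $\infty$ if there is none. Put
$$\omega_j=\frac{\Sigma_{jj}}{\tr\Sigma},\qquad N_k=\sum_{j\in Z_k}\omega_j,\qquad U_k=\sum_j\omega_j\min\{\lceil u_j\rceil,t_{k+1}\}^2 .$$
Both $N_k$ and $U_k$ are determined by $Z_0,\dots,Z_k$. We define
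\begin{equation}\label{tau}
\tau=\mbox{the first $k<L$ such that }U_k>\tfrac32N_k,\quad\mbox{or $L$ if there is none.}
\end{equation}

Write $y_j/\beta_j=\mu_j+\zeta_j$, where $\mu_j=\xi_j/\beta_j$ and the $\zeta_j$ are standard normal, in general correlated. Let $\rho_{jk}$ be the point of $[-St_k,St_k]$ nearest to $\mu_j+\zeta_j$, and put
$$Q_k=\sum_j\omega_j\rho_{jk}^2,\qquad X_k=\sum_j\omega_j\zeta_j\rho_{jk},\qquad W_k=Q_k-2X_k,\qquad J=\sum_j\omega_j\zeta_j^2 .$$
Then $EJ=1$, $EJ^2\le3$, and the ratio of $\xi_T$ is $R_T=1+EW_\tau$. Gaussian integration by parts gives
\begin{equation}\label{ibp}
E[\zeta_j\rho_{jk}|S]=P(j\in Z_k|S).
\end{equation}
Clearly $Q_0\le S^2t_0^2$. If $\tau\ge k\ge1$, then $(1-N_{k-1})t_k^2\le U_{k-1}\le\frac32N_{k-1}$ and $Q_k\le S^2U_{k-1}$. Therefore
\begin{equation}\label{budget}
Q_k\le\tfrac32S^2N_k,\qquad N_k\ge N_{k-1}\ge\tfrac25\min\{t_k^2,1\}\qquad\mbox{on }\{\tau\ge k\},\ k\ge1 .
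\end{equation}
Since $X_k^2\le Q_kJ$, it also follows that $|W_0|+|W_\tau|\le C(S^2+J)$.

The \emph{effective dimension} (cf.\ \cite{eldar}) is $p_*=\tr\Sigma/\|\Sigma\|$, where $\|\Sigma\|$ is the largest eigenvalue of $\Sigma$. Correlations are handled by a theorem of Chen, Dafnis and Paouris \cite[Th.~1]{cdp}: if $z\sim N(0,\Sigma)$ and $\mbox{diag}(r_j\Sigma_{jj})-\Sigma$ is positive semidefinite, then $E\prod_jg_j(z_j)\le\prod_j(Eg_j(z_j)^{r_j})^{1/r_j}$ for all measurable $g_j\ge0$. Taking $r_j=\|\Sigma\|/\Sigma_{jj}=1/(p_*\omega_j)$ we get
\begin{equation}\label{cdp}
\log E\exp\Big(p_*\sum_j\omega_jf_j(\zeta_j)\Big)\le p_*\sum_j\omega_j\log Ee^{f_j(\zeta_j)} .
\end{equation}

The next lemma says that, on pure noise, the rule runs to the end once it has started. Let $I=[0.95,1.05]$.

\begin{lem}\label{l3}
If $\xi=0$ and $S\in I$, then
$$\frac{E[\|\xi_T\|_2^2\,|\,S]}{\tr\Sigma}\le E[J1_{\{\tau=0\}}|S]+C\sqrt L\,e^{-cp_*\sqrt h}+Ce^{-c/h}.$$
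\end{lem}
\pf Let $1\le k<L$ and $b=St_k$. We have $\min\{\lceil u\rceil,t_{k+1}\}\le\max\{\sqrt h,\,1.1\min(u,t_k)\}$ and $1.21/S^2\le1.35$. Hence
$$U_k-\tfrac32N_k\le h+\sum_j\omega_jf(\zeta_j),\qquad f(\zeta)=1.35\min\{\zeta^2,b^2\}-1.5\cdot1_{\{|\zeta|<b\}} .$$
By Mills' inequality, $E\min\{\zeta^2,b^2\}=q(b)-2b\phi(b)+b^2(1-q(b))\le q(b)$, so $Ef\le-0.15\,q(b)$. Moreover $E[f^2e^{|f|/4}]\le Cq(b)$. For $b\le1$ this holds because $f$ is bounded and $b^4\le Cq(b)$. For $b>1$ it holds because $|f|\le1.35\zeta^2+1.5$ and $q(b)\ge q(1)$. The inequality $e^x\le1+x+x^2e^{|x|}$ now gives $\log Ee^{\theta f}\le-\theta q(b)/10$ for a small absolute constant $\theta>0$. As $q(b)\ge\sqrt h/2\ge20h$, (\ref{cdp}) and Markov's inequality yield
$$P(\tau=k|S)\le e^{\theta p_*(h-q(b)/10)}\le e^{-cp_*\sqrt h}.$$
Finally $\|\xi_T\|_2^2/\tr\Sigma=\sum_j\omega_j(|\zeta_j|-St_\tau)_+^2\le J$. We use the Cauchy--Schwarz inequality on $\{1\le\tau<L\}$ and the bound $E[(|\zeta_j|-St_L)_+^2|S]\le Ce^{-c/h}$ on $\{\tau=L\}$. $\Box$

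\begin{teo}\label{t1}
Let $V'V=I_p$, $p\to\infty$ and $\nu/\log p\to\infty$. For every fixed $A>1$, uniformly in $p^{-A}\le\gamma\le1-1/A$,
$$\Pi^*(\gamma)=\Big(\frac\pi2+o(1)\Big)\frac{\log^2(1/\gamma)}{p^2}.$$
\end{teo}
\pf The lower bound follows from Proposition \ref{p2}, since the term $p\Pi/2$ is $o(\log(1/\gamma))$ when $\Pi=O(\log^2(1/\gamma)/p^2)$.

For the upper bound fix $0<\varepsilon<0.1$ and use (\ref{tau}) with
$$h=\frac1p,\qquad t_0=(1+2\varepsilon)\sqrt{\frac\pi2}\,\frac{\log(1/\gamma)}p .$$
Here $p_*=p$, $\omega_j=1/p$, and the $\zeta_j$ are independent. Let $\tau_j$ be the value taken by $\tau$ when $u_j$ is replaced by $\infty$. If $u_j\ge t_{\tau_j}$, then $\tau=\tau_j$. Otherwise let $k\le\tau_j$ be the first index with $j\in Z_k$. The earlier sets are not affected by the replacement, so $\tau\ge k$ and $j\in Z_\tau$. In both cases $\rho_{j\tau}=\rho_{j\tau_j}$, and $j\in Z_\tau$ iff $j\in Z_{\tau_j}$. Given $S$, $\tau_j$ is independent of $\zeta_j$, so (\ref{ibp}) gives $EX_\tau=EN_\tau$. By (\ref{budget}) and (\ref{S}), for all $\xi$,
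$$R_T-1=E[Q_\tau-2N_\tau]\le t_0^2\,ES^2+E\big(\tfrac32S^2-2\big)_+\le(1+1/\nu)\,t_0^2+Ce^{-c\nu}=(1+o(1))\,t_0^2 .$$

Let now $\xi=0$. Since $U_0\le1/p$, the event $\tau=0$ implies $Z_0=\emptyset$. If $|S-1|\le\varepsilon/2$ and $p$ is large, we get
$$E[J1_{\{\tau=0\}}|S]\le(1-q(St_0))^{p-1}\le\gamma^{1+\varepsilon}.$$
By Lemma \ref{l3} and (\ref{S}), $R_T\le\gamma^{1+\varepsilon}+o(p^{-A})<\gamma$ for large $p$. We apply Proposition \ref{p1} and let $\varepsilon\to0$. $\Box$

We pass to a generic design, which may be ill conditioned. Put
$$\kappa=\sum_j\omega_j\exp\Big(-\frac{\xi_j^2}{2\sigma^2\Sigma_{jj}}\Big).$$

\begin{teo}\label{t2}
There are absolute constants $A,c_0>0$ with the following property. Let $\mbox{rank}(V)=p$ and $0<\gamma\le1/2$. Assume that $\ell=\log(p_*/\gamma)\le c_0\min\{\sqrt{p_*},\nu\}$, and put $h=A\ell/p_*$. Then there is a regular $V_e$ such that $\Gamma(V_e)\le\gamma$ and
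\begin{equation}\label{main}
R\le1+7h^2-\frac{h\kappa}{40}\qquad\mbox{for all }\xi,\sigma .
\end{equation}
In particular $\Pi^*(\gamma)\le7A^2\log^2(p_*/\gamma)/p_*^2$. The same estimator has a smaller mean square error than least squares whenever $\kappa>280h$, and hence whenever
\begin{equation}\label{thr}
\sigma^2>\frac{\xi'\xi}{2\,\tr\Sigma\;\log(1/(280h))}.
\end{equation}
\end{teo}
\pf We take $A$ large and $c_0=1/(1600A)$, and we use (\ref{tau}) with $t_0=2h$. Then $h\le1/1600$, $L\le C\ell$, and $p_*h$, $1/h$ and $\nu$ are all at least $A\ell$. Call a quantity \emph{negligible} if it is at most $C\ell e^{-cA\ell}$, with $C,c$ independent of $A$. For $A$ large, the negligible terms met below add up to at most $e^{-2\ell}\le\min\{\gamma/2,h^2\}$. By the Cauchy--Schwarz inequality, an event of negligible probability gives a negligible contribution to the expectations of $W_0$, $W_\tau$ and $J$. By (\ref{S}) this applies to $\{S\notin I\}$. We therefore condition on a value $S\in I$.

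By (\ref{ibp}), $N_k$ and $X_k$ have the same conditional mean, say $F_k$. For $x>0$ we have
\begin{equation}\label{tail1}
P(N_k\ge1.05F_k+x)\le e^{-p_*x/20},\qquad P(N_k\le0.95F_k-x)\le e^{-p_*x/20},
\end{equation}
\begin{equation}\label{tail2}
P(X_k\le F_k-x)\le\exp\big(-cp_*\min\{x^2/t_k^2,\ x/t_k\}\big).
\end{equation}
To get (\ref{tail1}), apply (\ref{cdp}) to $f_j=\pm\frac1{20}1_{\{j\in Z_k\}}$. To get (\ref{tail2}), notice that $|\zeta_j\rho_{jk}|\le St_k|\zeta_j|$. Thus $\log Ee^{-\theta\zeta_j\rho_{jk}}\le-\theta E[\zeta_j\rho_{jk}]+C\theta^2t_k^2$ for $0\le\theta\le1/t_k$, and we apply (\ref{cdp}) and optimize over $\theta$.

The probability that $|\mu+\zeta|<b$ lies between $2be^{-b^2/2}\phi(\mu)$ and $2b\phi(0)$. With $b=2Sh$ this gives
\begin{equation}\label{F0}
1.5\,h\kappa\le F_0\le2h .
\end{equation}

Consider first the levels $k\ge1$. Put $m_k=\min\{t_k^2,1\}\ge h$ and $x=m_k/100$. Since $m_k/t_k\in[\sqrt h,1]$, (\ref{tail1}) and (\ref{tail2}) show that, outside an event of negligible probability, $X_k\ge N_k/1.05-2x$ for all $k\ge1$ simultaneously. If moreover $\tau=k\ge1$, then (\ref{budget}) and (\ref{F0}) give
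\begin{equation}\label{up}
W_\tau\le1.66N_k-1.9N_k+4x\le-\frac{m_k}{20}\le-\frac{F_0}{40}.
\end{equation}

At level $0$ we have $Q_0\le5h^2$, and we distinguish two cases.
\begin{itemize}
\item If $F_0\ge h/5$, then by (\ref{tail2}) the event $X_0\le F_0/2$ has negligible probability. Outside it $W_0\le5h^2-F_0$. Together with (\ref{up}), this shows that $W_\tau\le5h^2-F_0/40$ outside an event of negligible probability.
\item If $F_0<h/5$, the event $\tau\ge1$ has negligible probability by (\ref{tail1}), because it implies $N_0\ge2h/5$. Hence $E[W_\tau|S]$ differs by a negligible amount from $E[W_0|S]\le5h^2-2F_0$.
\end{itemize}
In both cases $E[W_\tau|S]\le5h^2-F_0/40$, up to a negligible term. By (\ref{F0}) and $P(S\in I)\ge2/3$ we get $R_T\le1+6h^2-h\kappa/40$.

If $\xi=0$, then $F_0\ge1.5h$. The event $\tau=0$ implies $\frac32N_0<U_0\le h$, so it has negligible probability by (\ref{tail1}). Lemma \ref{l3} then gives $R_T\le\gamma/2$. Proposition \ref{p1} now yields (\ref{main}) and $\Gamma(V_e)\le\gamma$. Finally (\ref{thr}) implies $\kappa>280h$, because $\kappa\ge\exp(-\xi'\xi/(2\sigma^2\tr\Sigma))$ by Jensen's inequality. $\Box$

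\noindent\underline{Remark 1}
For $V'V=I_p$, the threshold (\ref{thr}) is smaller than the threshold $\xi'\xi/p$ of \cite[Prop.~2]{bl} by a factor of order $\log p$. The condition $\kappa>280h$ is much weaker still. It holds as soon as $C\log(p/\gamma)$ of the parameters satisfy $|\xi_j|\le\sigma$, however large the others are.

\noindent\underline{Remark 2}
No convex penalty can do the same; the following bound is in the spirit of \cite{bellec}. Let $V'V=I_p$ and let $\hat\xi$ minimize $\frac12\|d-Vx\|_2^2+g(x)$, where $g$ is proper, closed and convex and may depend on $\sigma$ and $w$. If the ratio of $\hat\xi$ at $\xi=0$ is at most $\gamma<1$, then
$$\sup_\xi R-1\ge(1-\sqrt\gamma)^2 .$$
Indeed, $r(y)=y-\hat\xi$ is monotone and $1$-Lipschitz. For $z\sim N(0,I_p)$ and $\lambda>1$ this gives $Ez'r(\lambda z)\ge Ez'r(z)\ge p(1-\sqrt\gamma)$. Hence $M^2:=E\|r(\lambda z)\|_2^2/p\ge(1-\sqrt\gamma)^2$. The average of $R-1$ over $\xi\sim N(0,(\lambda^2-1)I_p)$ is $M^2-2Ez'r(\lambda z)/(p\lambda)\ge M^2-2M/\lambda$, and we let $\lambda\to\infty$.

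\noindent\underline{Remark 3}
A large effective dimension is necessary for any estimator $\hat\xi$, by the argument of \cite{brownlow}. Let $\xi$ be a leading eigenvector of $\Sigma$ with $\xi'\xi=9\tr\Sigma$. The likelihood ratio of $\xi$ to $0$ has second moment $e^{9p_*}$. If the ratio of $\hat\xi$ at $0$ is at most $e^{-9p_*}$, the Cauchy--Schwarz inequality gives $E_\xi\|\hat\xi\|_2\le\sqrt{\tr\Sigma}$, so $R\ge4$ at $\xi$. Therefore, along designs with $\nu/\log(2p_*)\to\infty$, the class (\ref{bp}) can achieve both $\Gamma\to0$ and $\Pi\to0$ iff any estimator can, and this happens iff $p_*\to\infty$.

\section{An example with few columns}

The dictionaries given by Proposition \ref{p1} are finite but very large. When there are many residual degrees of freedom, the optimal order of the price is reached with bounded redundancy.

\begin{teo}\label{t3}
Let $V'V=I_p$, $p\ge C$ and $\nu\ge Cp^2\log p$. There is a regular $V_e$ with at most $5\nu$ columns, each involving one residual direction and at most one column of $V$, such that
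$$\Gamma(V_e)\le0.03,\qquad \Pi(V_e)\le C/p^2 .$$
\end{teo}
\pf Split the residual basis into $p^2$ groups $(i,j)$, each of size at least $\lfloor\nu/p^2\rfloor$. Let $A$ be a large absolute constant, assume $p\ge50A$, and put $\theta_k=(4p)^{-k}$ and $\delta=\theta_p/(2p^2)$. We apply Lemma \ref{l2} with the following actions, where $e_j$ is the $j$-th column of $I_p$.
\begin{center}
\begin{tabular}{|l|l|c|c|c|}
\hline
action & groups & load & cost & reduced cost\\ \hline
idle & all & $0$ & $0$ & $0$\\
seed & $(j,j)$ & $Ae_j/p$ & $-1$ & $-1+A\lambda_j/p$\\
probe & $(i,j),\ i\ne j$ & $e_i/p^2$ & $-1-\delta$ & $-1-\delta+\lambda_i/p^2$\\
transfer & $(i,j),\ i\ne j$ & $2e_j/p$ & $-1$ & $-1+2\lambda_j/p$\\ \hline
\end{tabular}
\end{center}
This gives at most five distinct columns for each residual direction. In the table, $\lambda_j\ge0$ is an optimal multiplier of the constraint $\rho_j\le|y_j|$. By complementary slackness each group uses only actions of smallest reduced cost, and $\lambda_j>0$ implies $(\xi_D)_j=0$. Let $\mathcal S$ be the event that all the $S_g$ lie in $I$. By (\ref{S}), its complement has probability at most $p^{-10}$.

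We first bound $\Pi$. If the group $(i,j)$ uses its transfer, comparison with its probe gives $\lambda_i>\lambda_j$. Order the coordinates by decreasing $\lambda_j$, let $N$ be the number of positive multipliers, and let $\bar S=\max_gS_g$. Then
$$\rho_k\le\frac{\bar S}p\,\big(A+1+2\min\{k-1,N\}\big).$$
With $x=N/p$ we have
$$\frac4{p^2}\sum_{k=1}^p\min\{k-1,N\}^2\le4N\Big(x-\frac23x^2\Big)\le\frac32N .$$
Using $(a+b)^2\le7a^2+\frac76b^2$, we obtain $\|\rho\|_2^2\le8(A+1)^2/p+2N$ on $\mathcal S$. Moreover $\|\rho\|_2^2\le9p\bar S^2$ always, and $E\bar S^4\le Cp^2$. By Lemma \ref{l1}, $\partial(\xi_D)_j/\partial y_j$ is almost everywhere the indicator of $\{(\xi_D)_j\ne0\}$. Stein's formula \cite{stein} then gives
$$p(R-1)=E\big[\|\rho\|_2^2-2\#\{j:(\xi_D)_j=0\}\big]\le E\big[\|\rho\|_2^2-2N\big]\le C/p .$$

We now bound $\Gamma$. One of the $p+1$ intervals $[\theta_{k+1},\theta_k)$, $0\le k\le p$, contains no multiplier. For this $k$ let $Z=\{i:\lambda_i\ge\theta_k\}$ and $m=|Z|$. If $i\in Z$ and $j\notin Z$, the transfer of $(i,j)$ has reduced cost less than $-1+\theta_k/(2p^2)<0$, while its probe has reduced cost at least $-1+\theta_k/(2p^2)$. So this group uses only its transfer. Likewise the group $(j,j)$ uses only its seed. On $\mathcal S$ it follows that
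\begin{equation}\label{casc}
|y_j|\ge\rho_j\ge0.95\,(A+2m)/p\quad(j\notin Z),\qquad(\xi_D)_j=0\quad(j\in Z).
\end{equation}
In particular $B_m\le m$, where $B_i=\#\{j:|y_j|<0.95(A+2i)/p\}$.

Let $\xi=0$ and $0\le i\le0.9p$. Then $B_i$ is binomial with mean $p\,q(1.9x)$, where $x=(i+A/2)/p\le0.91$. Since $q$ is concave and $q(1.729)>0.916$, this mean is at least $1.006(i+A/2)$. Chernoff's bound gives $P(B_i\le i)\le e^{-c(i+A)}$. Summing over $i$, we see that $\mathcal S$ holds and $m>0.9p$, except with probability $Ce^{-cA}+p^{-10}$. In that case (\ref{casc}) gives $|(\xi_D)_j|\le(|y_j|-1.71)_+$ for all $j$, and in every case $|\xi_D|\le|y|$. Since $E(|y_j|-1.71)_+^2<0.027$, we get
$$\Gamma(V_e)\le0.027+\sqrt{3(Ce^{-cA}+p^{-10})}\le0.03$$
for $A$ large. $\Box$

By Proposition \ref{p2}, no regular dictionary of any size with $\Gamma\le0.03$ has a price of smaller order than $p^{-2}$.

\section{Conclusions}

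It is proved that a noise dictionary allows a minimum $l_1$ norm estimator to obtain almost all the gain of Stein shrinkage at high noise, with a worst-case relative loss which decreases, up to a logarithm, as the inverse square of the effective dimension. No bound on the parameters or on the noise level is needed, and for orthonormal designs the asymptotic constant is $\pi/2$. The results concern real Gaussian noise, and the constant is determined only in the orthonormal case. The dictionaries are built from the design matrix and rely on very small differences between weights, so nothing is claimed about their numerical behavior. It remains open whether a dictionary of polynomial size can attain the order $p^{-2}$ when $n$ is proportional to $p$.

\end{document}
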